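# LAST-ITERATE RATE OF THE MODIFIED MANN ITERATION FOR ASYMPTOTICALLY NONEXPANSIVE MAPPINGS IN $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically nonexpansive self-mapping of a convex subset of $L^p$, $1<p<\infty$, with a fixed point and with $\sum(k_n-1)<\infty$. We prove that the modified Mann iteration, with arbitrary steps bounded away from $0$ and $1$, satisfies $\|x_n-Tx_n\|+\|x_n-T^nx_n\|=O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. The estimate holds for the last iterate, and its exponent does not depend on $p$. The classical argument controls only the best iterate, with exponent $1/\max\{2,p\}$. The exponent $1/2$ is optimal for $\|x_n-T^nx_n\|$ in each $L^p[0,1]$, and it is the best exponent for $\|x_n-Tx_n\|$ that is valid for all $p$.

**Key Words and Phrases:** Modified Mann iteration, asymptotically nonexpansive mappings, rate of asymptotic regularity, $L^p$ spaces, coupling.

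**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26, 65J15.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real Banach space. Following Goebel and Kirk [8], we call $T:C\to C$ *asymptotically nonexpansive* if there are numbers $k_n\ge1$ with $k_n\to1$ and
$$\|T^nx-T^ny\|\le k_n\|x-y\|\qquad\forall x,y\in C,\ n\ge1 .$$
We write $F(T)$ for its fixed point set. The standard method for approximating points of $F(T)$ is Schu's modified Mann iteration [12],
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n. \tag{1.1}$$
It is usually studied under the conditions
$$F(T)\ne\emptyset,\qquad \sum_{n=1}^\infty(k_n-1)<\infty,\qquad 0<a\le\alpha_n\le b<1. \tag{1.2}$$
The weak convergence theorems for (1.1), such as those in [12, 14], rest on the fact that $\|x_n-Tx_n\|\to0$. We ask how fast this happens.

For the Krasnoselskii-Mann iteration of a nonexpansive mapping, where $T$ replaces $T^n$ in (1.1), the answer is known. Baillon and Bruck [2] for constant steps, and Cominetti, Soto and Vaisman [7] in general, proved a bound that gives $\|x_n-Tx_n\|=O(n^{-1/2})$ for steps in $[a,b]$. This bound does not involve the modulus of convexity. Its sharpness was shown in [4], and errors were treated in [5].

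Much less is known about (1.1), which differs from the Krasnoselskii-Mann iteration even for nonexpansive $T$. Kohlenbach and Lambov [9] and Kohlenbach and Leuştean [10] obtained approximate fixed point bounds and rates of metastability that depend on the modulus of convexity. In Hilbert spaces, Shehu [13] gave the estimate $\min_{j\le n}\|x_j-Tx_j\|=O(n^{-1/2})$. He noted that his argument cannot remove the minimum, because the residuals are not monotone. He also proposed extending the Banach space results of [5] to asymptotically nonexpansive mappings. In $L^p$ with $p>2$, the convexity argument behind these results gives only $\min_{j\le n}\|x_j-Tx_j\|=o(n^{-1/p})$.

We prove that under (1.2), in every $L^p$ with $1<p<\infty$,
$$\|x_n-Tx_n\|=O(n^{-1/2+\varepsilon})\qquad\text{for every }\varepsilon>0.$$
Thus the minimum can be removed and the Baillon-Bruck exponent is recovered, up to an arbitrarily small loss.

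As in [7], we regard a step of the iteration as a Bernoulli trial. Here a success at time $n$ applies $T$ exactly $n$ times, and the coupling used in [7] no longer brings two trajectories together. We therefore compare (1.1), over long stretches, with an auxiliary scheme that admits more couplings, and iterate the resulting estimate over scales. This plan is borrowed from the regularity theory of Avellaneda and Lin [1] in homogenization. The comparison uses a doubling of variables in the spirit of Kružkov [11]. The coupling combines reflected and synchronous moves, as in Ben Arous, Cranston and Kendall [3].

Section 2 contains three inequalities in $L^p$. Section 3 proves the rate, extends it to inexact iterations and gives lower bounds. Section 4 lists some remaining questions.

## 2. Preliminaries

Throughout, $X$ is a real space $L^p(\mu)$ with $1<p<\infty$, and $q=\max\{2,p\}$. We put $\Phi(u)=\|u\|^p$. The derivative $\Phi'$ is uniformly continuous on bounded sets, and $\|\Phi'(u)\|=p\|u\|^{p-1}$. For a function $f$ of a real variable, put
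$$\Delta_\lambda f(r)=\lambda^{-2}\big(f(r+\lambda)+f(r-\lambda)-2f(r)\big).$$

**Lemma 2.1.** (see [15]) *There is $c_p>0$ such that, for all $u,v\in X$ and $\alpha\in[0,1]$,*
$$\|(1-\alpha)u+\alpha v\|^q\le(1-\alpha)\|u\|^q+\alpha\|v\|^q-c_p\alpha(1-\alpha)\|u-v\|^q .$$

The next lemma uses Bruck's observation [6] that an almost isometric nonexpansive mapping is almost affine on segments.

**Lemma 2.2.** *For all $A,\varepsilon>0$ there is $M=M(p,A,\varepsilon)$ with the following property. Let $S:C\to X$ be $k$-Lipschitzian with $1\le k\le2$, and let $x,y,z\in C$ have mutual distances at most $A$. Then*
$$\langle\Phi'(x-y),z-y\rangle\le\langle\Phi'(Sx-Sy),Sz-Sy\rangle+\varepsilon+M\eta,$$
*where $\eta=k-1+(\|x-y\|-\|Sx-Sy\|)_++(\|y-z\|-\|Sy-Sz\|)_+$.*

*Proof.* Both pairings are bounded, so it suffices to consider $\eta\to0$. Let $y_t=y+t(z-y)$. Fix $t\in(0,1)$, depending only on $p,A,\varepsilon$, so that
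$$t\langle\Phi'(x-y),z-y\rangle\le\Phi(x-y)-\Phi(x-y_t)+t\varepsilon/2 .$$
We have $\|Sy_t-Sy\|\le t\|Sz-Sy\|+o(1)$ and $\|Sy_t-Sz\|\le(1-t)\|Sz-Sy\|+o(1)$. Uniform convexity gives $Sy_t=Sy+t(Sz-Sy)+o(1)$. Hence
$$\begin{aligned}\Phi(x-y)-\Phi(x-y_t)&\le\Phi(Sx-Sy)-\Phi(Sx-Sy_t)+o(1)\\&\le t\langle\Phi'(Sx-Sy),Sz-Sy\rangle+o(1).\qquad\square\end{aligned}$$

In the last lemma it is essential that the error does not depend on the vector $V$.

**Lemma 2.3.** *For all $B,\varepsilon>0$ there is $\lambda_0=\lambda_0(p,B,\varepsilon)>0$ with the following property. Let $\omega$ be a positive smooth probability density on $\mathbb R$ with $|\omega'|,|\omega''|,|\omega'''|\le B\omega$. Let $0<\lambda\le\lambda_0$, and let $\zeta$ be a random variable with $\mathbb E\zeta=0$, $|\zeta|\le\lambda_0$ and $\nu=\mathbb E\zeta^2>0$. Then, for every $V\in X$ and every step function $f:\mathbb R\to X$ with $\int\omega\,\Phi(f)<\infty$,*
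$$(1-\varepsilon\nu)\int\omega\,\Phi(f)+\frac\nu2\int\omega\,\langle\Phi'(f),\Delta_\lambda f\rangle\le\mathbb E\int\omega(r-\zeta)\,\Phi(f(r)+\zeta V)\,dr .$$

*Proof.* By Fubini's theorem we may assume that $X=\mathbb R$. By homogeneity and continuity we may assume that $V=1$. The constants in $O(\cdot)$ depend only on $p$ and $B$. Put
$$D(u,z)=\Phi(u+z)-\Phi(u)-\Phi'(u)z,\qquad d(u)=\nu^{-1}\mathbb E D(u,\zeta),$$
and let $g(r)=f(r+\lambda)-f(r)$. Define the nonnegative numbers
$$\mathcal P=\int\omega\,\Phi(f),\qquad \mathcal D=\int\omega\,d(f),\qquad \mathcal E=\frac1{2\lambda^2}\int\omega\,g\,\big(\Phi'(f+g)-\Phi'(f)\big).$$
The elementary bound $D(u,z)\ge c\,z^2(|u|+|z|)^{p-2}$, with $c=c(p)>0$, shows that for $\lambda_0\le t\le1$,
$$|u|^{p-1}\le O(t)\,d(u)\ \text{ if }|u|\le t,\qquad |u|^{p-1}\le\Phi(u)/t\ \text{ if }|u|>t. \tag{2.1}$$

Let $\omega_1(r)=(\omega(r-\lambda)-\omega(r))/\lambda$, so that $\omega_1=O(\omega)$. Taylor's formula gives
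$$\mathbb E\,\omega(r-\zeta)=\omega+\tfrac\nu2\Delta_\lambda\omega+O(\nu\lambda_0)\omega,\qquad \mathbb E\,\zeta\omega(r-\zeta)=\nu\omega_1+O(\nu\lambda_0)\omega .$$
Moreover,
$$\int(\Delta_\lambda\omega)\Phi(f)=\int\omega\,\Delta_\lambda(\Phi\circ f)=\int\omega\,\Phi'(f)\Delta_\lambda f+(2+O(\lambda_0))\mathcal E .$$
Expand $\Phi(f+\zeta)=\Phi(f)+\Phi'(f)\zeta+D(f,\zeta)$. The right side of the asserted inequality is then at least
$$\mathcal P+\frac\nu2\int\omega\,\Phi'(f)\Delta_\lambda f+\nu\Big(\mathcal E+\mathcal D+\int\omega_1\Phi'(f)-O(\lambda_0)(\mathcal E+\mathcal D+\mathcal P)\Big).$$
It therefore suffices to show that, for each $\eta\in(0,1)$ and all small $\lambda_0$,
$$\Big|\int\omega_1\Phi'(f)\Big|\le(1-\eta/4)(\mathcal E+\mathcal D)+O(\eta)\mathcal P. \tag{2.2}$$

For $A>1$, let $\psi(u)=\int_0^u\Phi''(z)\mathbf 1_{\{1/A\le|z|\le A\}}\,dz$. Then
$$|\Phi'(u)-\psi(u)|\le p\min\{|u|,1/A\}^{p-1}+p\,\Phi(u)/A .$$
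By (2.1), when $A$ is large and $\lambda_0$ is small,
$$\eta\int|\omega_1\Phi'(f)|\le\frac\eta4\mathcal D+O(\eta)\mathcal P,\qquad \int|\omega_1|\,|\Phi'(f)-\psi(f)|\le\frac\eta4\mathcal D+\eta\mathcal P .$$
Fix such an $A$. Where $g\neq0$, let $m=(\psi(f+g)-\psi(f))/g$. This lies between $0$ and $(\Phi'(f+g)-\Phi'(f))/g$, and
$$\frac{m|g|}\lambda\le\frac{mg^2}{2\lambda^2}+\frac m2\mathbf 1_{\{|g|\le2\lambda\}} .$$
For small $\lambda_0$, the last term vanishes unless $1/(2A)\le|f|\le2A$. In that range it is at most $(1+o(1))\Phi''(f)/2=(1+o(1))d(f)$ as $\lambda_0\to0$. Thus
$$\Big|\int\omega_1\psi(f)\Big|=\Big|\int\omega\,\frac{\psi(f+g)-\psi(f)}\lambda\Big|\le\mathcal E+(1+o(1))\mathcal D .$$
Now (2.2) follows from $\Phi'=\eta\Phi'+(1-\eta)(\Phi'-\psi)+(1-\eta)\psi$. $\square$

## 3. Main results

**Theorem 3.1.** *Let $C$ be a nonempty convex subset of a real space $L^p(\mu)$, $1<p<\infty$, and let $T:C\to C$ be asymptotically nonexpansive. Let $\{x_n\}$ be generated by (1.1) from $x_1\in C$, and assume (1.2). For every $\varepsilon>0$ there is a constant $M$, depending only on $p,a,b,\varepsilon$ and $\{k_n\}$, such that for all $n\ge1$ each of*

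(i) $\|x_n-T^nx_n\|$,

(ii) $\|x_{n+1}-x_n\|$,

(iii) $\|x_{n+1}-T^nx_{n+1}\|$,

(iv) $\|x_n-Tx_n\|$

*is at most $M\operatorname{dist}(x_1,F(T))\,n^{-1/2+\varepsilon}$.*

We first fix notation. Put $k_0=1$ and $K=\prod_n k_n<\infty$. We write $U\lesssim V$ if $U\le MV$ with $M$ depending only on $p,a,b,K$. For real $\ell\ge1$, define the oscillation at scale $\ell$ by
$$\Omega_n(\ell)=\max\big\{\|T^{t'n}x_n-x_n\|,\ \|T^{t''}x_n-x_n\| :\ 0\le t'\le\ell,\ 0\le t''\le\ell^3\big\},$$
where $t',t''$ are integers. Quantities (i)–(iv) are at most $K\Omega_n(1)$.

For $t\in\mathbb Z$, let
$$|t|_{n,\ell}=\min\{|t'|/\ell+|t''|/\ell^3 :\ t=t'n+t'',\ t',t''\in\mathbb Z\}.$$
This function is subadditive, and it changes by a factor of at most $2$ if $n$ changes by at most $\ell^2$. We have
$$\|T^sx_n-T^tx_n\|\lesssim(1+|s-t|_{n,\ell})\,\Omega_n(\ell)\qquad(s,t\ge0). \tag{3.1}$$
Indeed, one can pass from $t$ to $s$ in $O(1+|s-t|_{n,\ell})$ increments $\pm t'n$, $\pm t''$ of the sizes allowed in $\Omega_n(\ell)$, taking the positive ones first.

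Let $\xi_j$ be independent Bernoulli variables with means $\alpha_j$. Choose $\bar\alpha_j\in\{0,1\}$ with $\sum_{j\le n}\bar\alpha_j=\lfloor\sum_{j\le n}\alpha_j\rfloor$ for all $n$, and put
$$\tau_{j,i}=\sum_{j\le l<i}l\,\bar\alpha_l,\qquad W_{j,i}=\sum_{j\le l<i}l\,(\xi_l-\bar\alpha_l).$$
Let $S_{n,\ell}$ be the largest absolute value of $\sum(\xi_l-\bar\alpha_l)$ over subintervals of $[n,n+\ell^2)$. Doob's inequality and summation by parts give, for $\ell^2\le n\le j\le i\le n+\ell^2$,
$$\mathbb ES_{n,\ell}^4\lesssim\ell^4,\qquad |W_{j,i}|_{n,\ell}\le2S_{n,\ell}/\ell,\qquad |W_{j,i}|\le2nS_{n,\ell}. \tag{3.2}$$

The next two statements use (1.1) only from the index $n$ onwards.

**Lemma 3.2.** *If $\ell^2\le n\le i\le n+\ell^2$, then*
$$\|x_i-T^{\tau_{n,i}}x_n\|\lesssim\Omega_n(\ell),\qquad \Omega_i(\ell)\lesssim\Omega_n(\ell),\qquad \sum_{n<j<i}\Omega_j(1)^q\lesssim\Omega_n(\ell)^q .$$

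*Proof.* Let $c=4n\lceil A\ell\rceil$ with $A\ge1$, and put $E_j=\|x_j-T^{c+\tau_{n,j}}x_n\|$. By (3.1), $E_n\lesssim A\Omega_n(\ell)$.

Fix $i$ and let $t_j=c+\tau_{n,j}-W_{j,i}$, so that $t_j=t_{j+1}-j\xi_j$. Reveal the $\xi_j$ in decreasing order of $j$. Let $\vartheta$ be the largest $j\in[n,i]$ such that $j=n$ or $|W_{j,i}|>c/2$. By (3.2), $\mathbb P(\vartheta>n)\lesssim1/A$.

For $\vartheta\le j<i$ we have $t_{j+1}\ge c/2\ge j$. Lemma 2.1 therefore gives
$$\|x_{j+1}-T^{t_{j+1}}x_n\|^q+c_pa(1-b)\|x_j-T^jx_j\|^q\le k_j^q\,\mathbb E_{\xi_j}\|x_j-T^{t_j}x_n\|^q .$$
Also, $\|x_\vartheta-T^{t_\vartheta}x_n\|\lesssim E_\vartheta+(1+S_{n,\ell}/\ell)\Omega_n(\ell)$. Iterating down to $\vartheta$, we obtain
$$E_i^q+\mathbb P(\vartheta=n)\sum_{n\le j<i}\|x_j-T^jx_j\|^q\lesssim\frac1A\max_{n\le j\le n+\ell^2}E_j^q+A^q\Omega_n(\ell)^q .$$
Take $A$ to be a large constant and maximize over $i$. This bounds both $E_i^q$ and the sum by a multiple of $\Omega_n(\ell)^q$.

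The first two assertions now follow from (3.1). The third follows from
$$\|x_j-Tx_j\|\le\|x_j-T^jx_j\|+K\|T^{j-1}x_j-x_j\|\le\|x_j-T^jx_j\|+K^2\|x_{j-1}-T^{j-1}x_{j-1}\|.\qquad\square$$

The main step is to show that the oscillation decreases almost linearly with the scale. Below, *dyadic* means an integer power of $2$.

**Proposition 3.3.** *Let $\beta,\gamma\in(0,1)$, and let $\theta\le1$ be dyadic. There is $\ell_0$, depending only on $p,a,b,\{k_n\},\beta,\gamma,\theta$, with the following property. For dyadic $\ell\ge\ell_0$ and $n\ge\ell^2$, put*
$$G(j)=\sum_{1\le r\le\ell,\ r\text{ dyadic}}(\ell/r)^\gamma\,\Omega_j(r),\qquad R=G(n+\ell^2)+\ell^{-2}\sum_{n\le j<n+\ell^2}G(j).$$
*Then*
$$\Omega_{n+\ell^2+\lfloor\ell^{3/2}\rfloor}(\theta\ell)\le M\theta^\beta R,$$
*where $M$ depends only on $p,a,b,K,\beta$.*

*Proof.* By scaling, it suffices to prove the bound $M\theta^\beta$ when $R\le1$. We choose a small dyadic $\lambda$, then a small dyadic $h$, and finally a large $\ell$.

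In this proof, $M$ and $\lesssim$ may also depend on $\beta$. Constants $M'$ may depend in addition on $\gamma,\theta,\lambda$, but not on $h$ or $\ell$. A term $o(1)$ tends to $0$ as $\ell\to\infty$ with the other parameters fixed, uniformly in $n$, $T$ and the iterates for the given $\{k_n\}$.

**Step 1. An auxiliary scheme.** Choose $n_0\in[n,n+\ell^2/2)$ with $G(n_0)\le2$, and write $|t|_*=|t|_{n_0,\ell}$. By Lemma 3.2, $\Omega_j(\ell)\lesssim1$ for $n_0\le j\le n+\ell^2$.

For each $i\ge1$ with $n_0+(2i+1)h\ell^2\le n+\ell^2$, let $n_i$ minimize $G$ on $[n_0+(2i-1)h\ell^2,\,n_0+2ih\ell^2)$. Append $n_I=n+\ell^2$ as the last term. Then
$$h\ell^2\le n_{i+1}-n_i\le4h\ell^2,\qquad I\le1/h,\qquad h\sum_{i\le I}G(n_i)\lesssim1 .$$
Since $\Omega_j(r)\le2(r/\ell)^\gamma G(j)$ for $1\le r\le\ell$, the numbers $\rho_i=\Omega_{n_i}(2\sqrt h\,\ell)$ satisfy
$$h\sum_i\rho_i\lesssim h^{\gamma/2},\qquad\text{and also}\qquad \Omega_{n_i}(\ell^{3/4})=o(1). \tag{3.3}$$

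Let $c=n_0\lfloor\ell^{5/4}\rfloor$ and define
$$u_i(w)=T^{c+w}x_{n_i}\qquad(w\in\mathbb Z,\ w\ge-c).$$
Extend $u_0$ to $w<-c$ by replacing the exponent $c+w$ with its residue modulo $n_0$. The exponents $t,t'$ belonging to $w,w'$ then satisfy $t-t'\equiv w-w'\pmod{n_0}$ and $|t-t'|\le|w-w'|+n_0$. Hence $|t-t'|_*\le3|w-w'|_*+1$. By (3.1), $\|u_0(w)-u_0(w')\|\lesssim1+|w-w'|_*$ on all of $\mathbb Z$.

Choose a dyadic $\theta_1$ with $\theta_1^\gamma\le\theta$, and put $L=\theta_1^{-3}$. Let $v_0(w)$ be the mean of $u_0(w+t'n_0+t'')$ over $0\le t'<\theta_1\ell$ and $0\le t''<(\theta_1\ell)^3$. Then
$$\|v_0(w)-u_0(w)\|\lesssim\Omega_{n_0}(\theta_1\ell)\lesssim\theta\qquad(w\ge-c). \tag{3.4}$$
By telescoping, shifting $w$ by $n_0$ changes $v_0$ by $O(1/(\theta_1\ell))$, and shifting it by $1$ changes $v_0$ by $O((\theta_1\ell)^{-3})$.

Put $J=\lambda\ell$ and $\nu_i=\ell^{-2}\sum_{n_i\le j<n_{i+1}}\alpha_j(1-\alpha_j)$. We have $\nu_i\le h$, and we require $h\le\lambda^2/2$. Let $\eta_i$ be independent variables that take each of the values $\pm1$ with probability $\nu_i/(2\lambda^2)$, and are $0$ otherwise. With $\sigma_i=\tau_{n_i,n_{i+1}}$, define
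$$v_{i+1}(w)=\mathbb E\,T^{\sigma_i}v_i(w+\eta_iJn_i)\in C .$$
For large $\ell$ we have $\prod_{i<I}k_{\sigma_i}\le2$. The functions
$$d_i(t)=(k_{\sigma_0}\cdots k_{\sigma_{i-1}})^{-1}\sup_w\|v_i(w+t)-v_i(w)\|$$
are even and subadditive. Pairing $\eta_i$ with itself gives
$$d_{i+1}(t)\le d_i(t)\lesssim\min\{1+|t|_*,\ L|t|_*\}, \tag{3.5}$$
and pairing it with $-\eta_i$ gives
$$d_{i+1}(t)\le\mathbb E\,d_i(t+2\eta_iJn_i). \tag{3.6}$$
Finally,
$$\|u_i(w)-v_i(w)\|\lesssim1\qquad(w\ge-c). \tag{3.7}$$
Indeed, both points are within $O(1)$ of $T^{\tau_{n_0,n_i}}u_0(w)$. For $u_i$ this is Lemma 3.2. For $v_i$ it follows from the recursion, (3.4), (3.5) and $\mathbb E|\sum_{l<i}\eta_lJn_l|_*\lesssim1$.

**Step 2. Regularity of the auxiliary scheme.** Let $\chi(x)=x+x^\beta$. We claim that
$$d_I(t)\lesssim\chi(|t|_*)+o(1). \tag{3.8}$$
Put $A_i=\sup_{j\ge1}d_i(jn_i)/\chi(j/\ell)$ and $A(s)=\max\{A_i: n_i-n_0\ge s\ell^2\}$. By (3.5), these numbers are $\lesssim L$.

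Suppose that $n_i-n_{i'}\ge s\ell^2$. Divide an integer $t\ge0$ by $n_i-n_{i'}$ with remainder. Subadditivity and (3.5) give
$$d_i(t)\le(A_i+A_{i'})\,\chi\big(t/(s\ell^3)\big)+ML/\ell. \tag{3.9}$$

Define $\kappa$ by $2(2\kappa)^\beta=1/4$. Let $1/(32L)\le s\le1/32$ and $n_i-n_0\ge8s\ell^2$. For small $h$ there are $i''<i'<i$ with
$$\kappa s\ell^2\le n_i-n_{i'}\le2\kappa s\ell^2,\qquad s\ell^2\le n_{i'}-n_{i''}\le2s\ell^2 .$$
Given $j\ge1$, put $x=j/\ell$ and $r_i=\lfloor j/(2J)\rfloor$. For $l=i-1,\dots,i'$, let $r_l=r_{l+1}+\eta_l$ if $r_{l+1}>0$, and $r_l=0$ otherwise. Apply (3.6) until this walk is absorbed, and (3.5) afterwards. Summation by parts gives
$$d_i(2Jr_in_i)\le\mathbb E\,d_{i'}(2Jr_{i'}n_{i'})+\mathbb E\,d_{i'}(U),\qquad U=2J\sum_{i'\le l<i}r_{l+1}(n_{l+1}-n_l).$$
The walk is a nonnegative martingale, so $\mathbb Er_{i'}=r_i$ and $\mathbb EU\le2\kappa sx\ell^3$.

By the reflection principle, $\mathbb P(r_{i'}>0)=\mathbb P(-r_i<\sum_l\eta_l\le r_i)$. By Fourier inversion, each value of this sum has probability $\lesssim(\sum_l\nu_l/\lambda^2)^{-1/2}\lesssim\lambda/\sqrt s$. Hence $\mathbb P(r_{i'}>0)\lesssim x/\sqrt s$. Using (3.5), (3.9) for the pair $i',i''$, and the concavity of $\chi$, we get
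$$d_i(jn_i)\le Mx/\sqrt s+2A(4s)\chi(2\kappa x)+ML\lambda .$$

Let $x_0=L^{-1/(1-\beta)}$ and require $L\lambda\le x_0^\beta$. We use the last estimate for $x\ge x_0$. For $x<x_0$ we use instead $d_i(jn_i)\lesssim Lx\le x^\beta$. It follows that
$$A(8s)\le Ms^{-1/2}+\tfrac14A(4s).$$
Iterating over $s=2^{-5},2^{-6},\dots,1/(32L)$ gives $A(1/4)\lesssim1$. Together with (3.9) for $i=I$ and $\ell^2/8\le n_I-n_{i'}\le\ell^2/4$, this proves (3.8).

**Step 3. Comparison over one block.** Let $\omega$ be the probability density proportional to $1/\cosh(Lr/\theta^p)$. Take $\lambda$ so small that Lemma 2.3 applies to $\omega$ and its translates with $\varepsilon=\theta^p$. Put
$$y_i(w,r)=v_i(w+\lfloor r\ell\rfloor n_i),\qquad Q_i(w)=\int\omega(r)\,\Phi\big(u_i(w)-y_i(w,r)\big)\,dr .$$
By (3.5) and (3.7), $\|u_i(w)-y_i(w,r)\|\lesssim1+|r|$.

Fix $i<I$ and $|w|\le c/2$. Abbreviate $\sigma=\sigma_i$, $u=u_i(w)$ and $y_r=y_i(w,r)$. With $\delta(y,z)=(\|y-z\|-\|T^\sigma y-T^\sigma z\|)_+$, define
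$$\delta_i(w)=\int\omega(r)\big(\delta(u,y_r)+\delta(y_r,y_{r+\lambda})+\delta(y_r,y_{r-\lambda})\big)\,dr .$$

Let $n'=n_i+\lfloor\ell^{3/2}\rfloor$. For $n'\le j\le n_{i+1}$, put
$$W_j=W_{j,n_{i+1}},\qquad t_j=\tau_{n_i,j}-c-w-W_j,\qquad B_j=\ell^{-1}\sum_{j\le l<n_{i+1}}(\xi_l-\alpha_l).$$
Let $\vartheta$ be the largest $j$ in this range such that $j=n'$ or $|\sum_{j\le l<n_{i+1}}(\xi_l-\bar\alpha_l)|\ge\ell$. By (3.2) at scale $2\sqrt h\,\ell$, we have $\mathbb P(\vartheta>n')\lesssim h^2$. Set $Z_i=W_{n'}$ if $\vartheta=n'$, and $Z_i=0$ otherwise. We claim that
$$Q_{i+1}(w)\le\mathbb E\,Q_i(w+Z_i)+Mh\theta^p+M'h\big(\sqrt h+\rho_i+\delta_i(w)\big)+o(1). \tag{3.10}$$

For $j\ge\vartheta$ we have $|B_j|\le2$, $|W_j|_*\le2$ and $|W_j|\le2n_0\ell$. Since $n_0\ell=o(c)$ and $c=o(\tau_{n_i,n'})$, it follows that $2n\le t_j\le\sigma-n$ for large $\ell$. Lemma 3.2, (3.1) and (3.2) give
$$\|x_j-T^{t_j}u\|\lesssim1\quad(j\ge\vartheta),\qquad \mathbb E\,\mathbf 1_{\{j\ge\vartheta\}}\big(\|x_j-T^{t_j}u\|+|B_j|\big)\lesssim\rho_i+\sqrt h. \tag{3.11}$$
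For $j\ge\vartheta$, define
$$\Psi_j=\int\omega(r-B_j)\,\Phi(x_j-T^{t_j}y_r)\,dr,$$
so that $\Psi_j\lesssim1$. Also put
$$\Gamma(z,t,B)=\int\omega(r-B)\,\langle\Phi'(z-T^ty_r),\Delta_\lambda T^ty_r\rangle\,dr,\qquad \Gamma_*=\Gamma(T^\sigma u,\sigma,0),$$
where $\Delta_\lambda$ acts on $r$. We have $|\Gamma_*|\le M'$.

Suppose that $\|z-T^tu\|\lesssim1$ and $|B|\le2$. The uniform continuity of $\Phi'$ on bounded sets and the decay of $\omega$ imply
$$|\Gamma(z,t,B)-\Gamma(T^tu,t,0)|\le\theta^p+M'(\|z-T^tu\|+|B|). \tag{3.12}$$
For $n\le t\le\sigma-n$, apply Lemma 2.2 to $S=T^{\sigma-t}$ and the points $T^tu$, $T^ty_r$, $T^ty_{r\pm\lambda}$. We do this for $r$ in a bounded interval outside which the integrals contribute at most $\theta^p/2$. As $k_t$ and $k_{\sigma-t}$ are $1+o(1)$, we obtain
$$\Gamma(T^tu,t,0)\le\Gamma_*+\theta^p+M'\delta_i(w)+o(1). \tag{3.13}$$
We now pass backwards through the block.

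*The end of the block.* By definition,
$$v_{i+1}(w+\lfloor r\ell\rfloor n_i)=T^\sigma y_r+\tfrac{\nu_i}2\Delta_\lambda T^\sigma y_r .$$
By (3.5), this point is within $MLh|r|+o(1)$ of $y_{i+1}(w,r)$. Replacing one by the other in $Q_{i+1}(w)$ costs $Mh\theta^p+o(1)$, by the choice of $\omega$.

Next expand $\Phi$ to first order in $\nu_i$. For small $h$, the remainder is at most $h\theta^p$. We also have
$$\|u_{i+1}(w)-T^\sigma u\|\lesssim\rho_i,\qquad \|u_{i+1}(w)-T^\sigma y_r\|\le k_{c+w}\|x_{n_{i+1}}-T^{t_{n_{i+1}}}y_r\| .$$
Thus (3.12) yields
$$Q_{i+1}(w)\le\Psi_{n_{i+1}}-\tfrac{\nu_i}2\Gamma_*+Mh\theta^p+M'h\rho_i+o(1). \tag{3.14}$$

*The interior of the block.* Condition on the $\xi_l$ with $l>j$, and suppose that $j+1>\vartheta$. Apply Lemma 2.3 with the density $\omega(\cdot-B_{j+1})$ and
$$f(r)=x_{j+1}-T^{t_{j+1}}y_r,\qquad \zeta=(\xi_j-\alpha_j)/\ell,\qquad V=\ell\,(T^jx_j-x_j).$$
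By (1.1), $f(r)+\zeta V=T^{j\xi_j}x_j-T^{t_{j+1}}y_r$. The norm of this vector is at most $k_j\|x_j-T^{t_j}y_r\|$. Therefore
$$\Psi_{j+1}\le k_j^p\,\mathbb E_{\xi_j}\Psi_j+\frac{\alpha_j(1-\alpha_j)}{2\ell^2}\big(\Gamma(x_{j+1},t_{j+1},B_{j+1})+M\theta^p\big).$$
Sum down to $\vartheta$ and use (3.11)–(3.13). The factors $k_j^p$ and the omitted indices $n_i\le j<n'$ contribute $o(1)$. The event $\vartheta>n'$ contributes at most $M'h^2$. Hence
$$\Psi_{n_{i+1}}\le\mathbb E\,\mathbf 1_{\{\vartheta=n'\}}\Psi_{n'}+\tfrac{\nu_i}2\Gamma_*+Mh\theta^p+M'h\big(\sqrt h+\rho_i+\delta_i(w)\big)+o(1). \tag{3.15}$$

*The start of the block.* Let $\vartheta=n'$. By Lemma 3.2 and (3.3),
$$x_{n'}=T^{\tau_{n_i,n'}}x_{n_i}+o(1)=T^{t_{n'}}u_i(w+Z_i)+o(1).$$
Consequently,
$$\Psi_{n'}\le\int\omega(r)\,\Phi\big(u_i(w+Z_i)-y_{r+B_{n'}}\big)\,dr+o(1).$$
Summation by parts gives $Z_i=t'n_i+t''$, with $|t'-\ell B_{n'}|\le1$ and $|t''|\le4h\ell^2S_{n_i,2\sqrt h\ell}$. By (3.5),
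$$\|y_{r+B_{n'}}-y_i(w+Z_i,r)\|\lesssim L\big(1+hS_{n_i,2\sqrt h\ell}\big)/\ell .$$
It follows that
$$\mathbb E\,\mathbf 1_{\{\vartheta=n'\}}\Psi_{n'}\le\mathbb E\,Q_i(w+Z_i)+M'h^{3/2}+o(1). \tag{3.16}$$
When we add (3.14)–(3.16), the terms containing $\Gamma_*$ cancel. This proves (3.10).

**Step 4. Summation over the blocks.** Let $|w|\le c/4$. Put $w_I=w$ and $w_i=w_{i+1}+Z_i$. The $Z_i$ are independent, and $|w_i|\le c/2$ for large $\ell$.

We show that the quantities $\delta_i$ almost telescope. Put $U_i=u_i(w_i)$ and $Y_i(r)=y_i(w_i,r)$. The points $u=u_i(w_{i+1})$ and $y_r=y_i(w_{i+1},r)$ that occur in $\delta_i(w_{i+1})$ satisfy
$$\mathbb E\|u-U_i\|\lesssim\rho_i,\qquad \|T^{\sigma_i}u-U_{i+1}\|\lesssim\rho_i,$$
$$\mathbb E\|y_r-Y_i(r)\|\le M'\sqrt h,\qquad \|T^{\sigma_i}y_r-Y_{i+1}(r)\|\le M'h(1+|r|).$$
Since $k_{\sigma_i}=1+o(1)$, omitting the positive parts in the definition of $\delta_i$ changes it by $o(1)$. Therefore
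$$\mathbb E\,\delta_i(w_{i+1})\le P_i-P_{i+1}+M'(\rho_i+\sqrt h)+o(1),$$
where
$$P_i=\mathbb E\int\omega(r)\Big(\|U_i-Y_i(r)\|+\sum_\pm\|Y_i(r\pm\lambda)-Y_i(r)\|\Big)dr\lesssim1 .$$
Summing (3.10) and using (3.3), we obtain
$$Q_I(w)\le\mathbb E\,Q_0(w_0)+M\theta^p+M'h^{\gamma/2}+o(1).$$
By (3.4), (3.5) and the choice of $\omega$, we have $Q_0(w_0)\lesssim\theta^p$. Take $h$ small and then $\ell$ large. Then $Q_I(w)\lesssim\theta^p$, and another use of (3.5) gives
$$\|u_I(w)-v_I(w)\|\lesssim\theta\qquad(|w|\le c/4). \tag{3.17}$$

Finally, let $j=n_I+\lfloor\ell^{3/2}\rfloor$. By Lemma 3.2 and (3.3), $x_j=T^{\tau_{n_I,j}}x_{n_I}+o(1)$, and $\tau_{n_I,j}\ge c$. Every exponent $t$ in the definition of $\Omega_j(\theta\ell)$ satisfies $|t|_*\lesssim\theta$ and $t\le c/4$. By (3.8) and (3.17),
$$\|T^tx_j-x_j\|\le K\|u_I(t)-u_I(0)\|+o(1)\lesssim\theta^\beta.\qquad\square$$

**Proof of Theorem 3.1.** Let $x^*\in F(T)$. We prove that
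$$\Omega_N(1)\le M\,\|x_{\lceil N/2\rceil}-x^*\|\,N^{-1/2+\varepsilon}, \tag{3.18}$$
using (1.1) only for $n\ge N/2$. This suffices, because $\|x_n-x^*\|\le K\|x_1-x^*\|$.

For $n\ge N/2$, every $\Omega_n(\ell)$ is at most $2K^2\|x_{\lceil N/2\rceil}-x^*\|$. We may therefore assume that $N$ is large, and rescale so that this bound equals $1$.

Choose $\beta<1$ and $m\ge q$ such that
$$\beta':=\beta-\frac3m\ge\frac1m,\qquad \frac{\beta\beta'}2-\frac1m\ge\frac12-\varepsilon .$$
Implied constants may now depend on $\beta$ and $m$. Let $\gamma=1/(2m)$ and $P=N^\beta$. For dyadic $\ell$ with $1\le\ell\le\sqrt P$, put
$$H(\ell)=\Big(\sum_{N/2\le n\le N}e^{-(N-n)/P}\,\Omega_n(\ell)^m\Big)^{1/m}.$$
The function $H$ is nondecreasing, and $\Omega_N(1)\le H(1)\le H(\ell)\le N^{1/m}$.

If $H(1)\le1/N$, we are done. Otherwise, for large $N$, the indices $n\ge3N/4$ contribute at least half of each $H(\ell)^m$. Shifting an index by at most $2\ell^2$ changes its weight by a bounded factor.

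Since $m\ge q$, Lemma 3.2 gives $\sum_{n<j<n+\ell^2}\Omega_j(1)^m\lesssim\Omega_n(\ell)^m$. Summing with the weights gives the first inequality below, and (3.1) gives the second:
$$\ell^{2/m}H(1)\lesssim H(\ell)\lesssim\ell^3H(1). \tag{3.19}$$
Let $\Lambda>1$ be dyadic. Proposition 3.3 with $\theta=1/\Lambda$ and Minkowski's inequality give
$$H(\ell/\Lambda)\lesssim\Lambda^{-\beta}\sum_{1\le r\le\ell,\ r\text{ dyadic}}(\ell/r)^\gamma H(r)\qquad(\ell\ge\ell_0). \tag{3.20}$$
Here $\ell_0$ depends on $\Lambda$, but the implied constant does not.

Let $\ell_*$ maximize $H(\ell)\ell^{-1/m}$ over dyadic $\ell\in[1,\ell_1]$. By (3.19), we have $\ell_*\ge\ell_0$ if $\ell_1$ is a sufficiently large constant independent of $N$. We claim that, for large $\Lambda$,
$$H(\ell_*\Lambda^{i-1})\le\Lambda^{-\beta'}H(\ell_*\Lambda^i)\qquad(i\ge1,\ \ell_*\Lambda^i\le\sqrt P). \tag{3.21}$$

Suppose that (3.21) holds for all smaller $i$, and put $\ell=\ell_*\Lambda^i$. The choice of $\ell_*$, the induction hypothesis and monotonicity imply
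$$H(r)\le(\Lambda^2r/\ell)^{1/m}H(\ell)\qquad(r\le\ell).$$
As $\gamma<1/m$, (3.20) gives $H(\ell/\Lambda)\lesssim\Lambda^{2/m-\beta}H(\ell)$. This is (3.21) once $\Lambda^{1/m}$ exceeds the implied constant.

Applying (3.21) up to the largest admissible $i$, we conclude that
$$\Omega_N(1)\le H(\ell_*)\le MP^{-\beta'/2}N^{1/m}\le MN^{-1/2+\varepsilon}.\qquad\square$$

**Corollary 3.4.** *Let $C$, $T$ and $\{\alpha_n\}$ be as in Theorem 3.1. Suppose that $\{x_n\}\subset C$ satisfies*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n(T^nx_n+e_n),\qquad\sum_n\|e_n\|<\infty .$$
*Then, for every $\varepsilon>0$,*
$$\|x_n-Tx_n\|=O\Big(n^{-1/2+\varepsilon}+\sum_{n/2\le j<n}\|e_j\|\Big).$$

*Proof.* For $x^*\in F(T)$ we have $\|x_n-x^*\|\le K(\|x_1-x^*\|+\sum_j\|e_j\|)$. Start the exact iteration from $x_{\lceil n/2\rceil}$ at the index $\lceil n/2\rceil$. Its $n$-th term satisfies (3.18) and lies within $K\sum_{n/2\le j<n}\|e_j\|$ of $x_n$. $\square$

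We now turn to lower bounds.

**Example 3.5.** *Let $1<p<\infty$, $q=\max\{2,p\}$ and $\varepsilon>0$. There are a closed subspace $C$ of $L^p[0,1]$, an asymptotically nonexpansive $T:C\to C$ and $x_1\in C$ such that (1.2) holds with $\alpha_n\equiv2/5$ and, for some $c>0$ and all large $n$,*
$$\|x_n-T^nx_n\|\ge c\,n^{-1/2-\varepsilon},\qquad \|x_n-Tx_n\|\ge c\,n^{-1/2-1/q-2\varepsilon}.$$

*Proof.* Let $C$ be the $\ell^q$-sum of copies of $\mathbb C\oplus_q\mathbb R$, indexed by the large dyadic integers $N$. This real space embeds isometrically in $L^p[0,1]$.

In the block with index $N$, put
$$\mu=\exp(-N^{-2}+\mathrm iN^{-3/2}),\qquad z_1=N^{-\varepsilon},\qquad z_{j+1}=\big(\tfrac35+\tfrac25\mu^j\big)z_j .$$
Let $E=\{0\}\cup\{\mu^jz_j:j\ge1\}$ and $\kappa_N=N^{-1/q-\varepsilon}$. Define $T$ blockwise by
$$T(z,y)=\big(\mu z,\ \kappa_N\operatorname{dist}(\mu z,E)\big).$$
Then $T0=0$. On this block, the $q$-th power of the Lipschitz constant of $T^t$ is at most $e^{-qt/N^2}(1+\kappa_N^q)$, which is at most $1$ for $t>N^2\kappa_N^q$. So we can choose $k_t$ with
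$$\sum_t(k_t-1)\le\sum_NN^2\kappa_N^{2q}=\sum_NN^{-2q\varepsilon}<\infty .$$
If $x_1$ has the blocks $(z_1,0)$, then $x_n$ has the blocks $(z_n,0)$.

Let $N\le n<2N$. For $j\le3N$, Taylor's formula gives
$$\arg(z_{j+1}/z_j)=\tfrac25jN^{-3/2}(1+O(1/N)),\qquad 1-|z_{j+1}/z_j|=O(1/N).$$
The last quantity is comparable to $1/N$ when $N/2\le j\le 3N$. Thus $|z_n|$ is comparable to $N^{-\varepsilon}$, and $|z_n-\mu^nz_n|\ge cN^{-1/2-\varepsilon}$. This is the first bound.

For the second, note that $|\mu^jz_j|$ decreases in $j$. If $|j-n|>\sqrt N/2$, it therefore differs from $|\mu z_n|$ by at least $cN^{-1/2}|z_n|$. If $|j-n|\le\sqrt N/2$, the argument of $\mu^jz_j/(\mu z_n)$ is
$$nN^{-3/2}\Big(1+\tfrac25(j-n)+O\big((1+|j-n|)/\sqrt N\big)\Big).$$
Its absolute value lies between $cN^{-1/2}$ and $1$, because $1+\frac25k\ne0$ for integers $k$. Hence $\operatorname{dist}(\mu z_n,E)\ge cN^{-1/2-\varepsilon}$. Multiplying by $\kappa_N$ gives the second bound. $\square$

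**Remark 3.6.** (a) Every real Hilbert space is an $L^2(\mu)$. So Theorem 3.1 removes the minimum from all four estimates of [13, Thm. 3.1], under the same hypotheses and at the cost of a factor $n^\varepsilon$.

(b) For $p>2$, Theorem 3.1 improves the classical exponent $1/p$ even for the best iterate. For $p\le2$, the gain is the passage from the best iterate to the last one.

(c) By Example 3.5, the exponent $1/2$ in (i) and (ii) cannot be increased in any $L^p[0,1]$. Letting $p\to\infty$ shows that no larger exponent in (iv) is valid for all $p$. We do not claim that (iv) is optimal for each fixed $p$.

## 4. Final remarks

Under the standard conditions (1.2), the modified Mann iteration in $L^p$, $1<p<\infty$, has a uniform rate of asymptotic regularity with every exponent below $1/2$. We have not computed the constant in Theorem 3.1, and we do not know whether the factor $n^\varepsilon$ can be removed.

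Apart from Lemma 2.3, the proof uses only uniform smoothness and uniform convexity of power type. It is natural to ask whether Theorem 3.1 holds in every uniformly convex and uniformly smooth Banach space.

## References

[1] M. Avellaneda, F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math., **40**(1987), 803-847.

[2] J.-B. Baillon, R.E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, Lecture Notes in Pure and Appl. Math., **178**(1996), 51-81.

[3] G. Ben Arous, M. Cranston, W.S. Kendall, *Coupling constructions for hypoelliptic diffusions: two examples*, Proc. Sympos. Pure Math., **57**(1995), 193-212.

[4] M. Bravo, R. Cominetti, *Sharp convergence rates for averaged nonexpansive maps*, Israel J. Math., **227**(2018), 163-188.

[5] M. Bravo, R. Cominetti, M. Pavez-Signé, *Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces*, Math. Program., **175**(2019), 241-262.

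[6] R.E. Bruck, *A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces*, Israel J. Math., **32**(1979), 107-116.

[7] R. Cominetti, J.A. Soto, J. Vaisman, *On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199**(2014), 757-772.

[8] K. Goebel, W.A. Kirk, *A fixed point theorem for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc., **35**(1972), 171-174.

[9] U. Kohlenbach, B. Lambov, *Bounds on iterations of asymptotically quasi-nonexpansive mappings*, International Conference on Fixed Point Theory and Applications (Valencia, 2003), Yokohama Publ., 2004, 143-172.

[10] U. Kohlenbach, L. Leuştean, *Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces*, J. Eur. Math. Soc., **12**(2010), 71-92.

[11] S.N. Kružkov, *First order quasilinear equations in several independent variables*, Math. USSR-Sb., **10**(1970), 217-243.

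[12] J. Schu, *Weak and strong convergence to fixed points of asymptotically nonexpansive mappings*, Bull. Austral. Math. Soc., **43**(1991), 153-159.

[13] Y. Shehu, *Rate of convergence of modified Mann iteration for asymptotically nonexpansive mappings*, Fixed Point Theory, **22**(2021), 871-880.

[14] K.-K. Tan, H.K. Xu, *Fixed point iteration processes for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc., **122**(1994), 733-739.

[15] H.K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16**(1991), 1127-1138.
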